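# An Elementary Proof of Global Convergence for Entropic Model Predictive Optimal Transport of Controllable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** This letter revisits entropic model predictive optimal transport of continuous-time linear agents, with minimum-energy control, barycentric targets, and an exactly computed coupling. The agents are assumed controllable, and each can be held at each desired state by a constant input. In this setting, Ito and Kashima proved convergence to the largest invariant subset of the set where the transport cost stops decreasing. We give a short, self-contained proof that needs no invariance principle and no analysis of sublevel sets. The same proof shows that the invariant set is exactly the set of equilibria, even for underactuated agents. An example shows that convergence to equilibria can fail without regularization when ties are broken arbitrarily.

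## I. Introduction

Steering many agents to a prescribed configuration involves two decisions: which agent goes to which destination, and which input takes it there. Optimal transport (OT) over dynamical systems treats them together. Entropy regularization makes the first decision inexpensive through the Sinkhorn algorithm [1], and model predictive control (MPC) does the same for the second.

Ito and Kashima combined these tools in [2]. For invertible input matrices and an exactly computed coupling, they showed that the agents approach the set of equilibria. In [3] they extended the method to controllable linear agents that can be held at the desired states. The main theorem of [3] gives convergence to the largest invariant subset of a certain set $\mathcal M'$. This subset is identified there only when the input matrices are invertible.

The proof in [3], the only one we know of, imports four results:

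- the gradient formula for the entropic OT cost [4, Eq. (9.6)];
- Kleinman's Lyapunov equation [5];
- the boundedness of the sublevel sets of the cost, from the proof of [2, Theorem 1];
- LaSalle's invariance principle [6, Theorem 4.4], which also requires a locally Lipschitz vector field.

In this letter, we derive the theorem, under its original assumptions, from one matrix identity and one comparison of two couplings. Both are proved in a few lines. The new observation is that the squared speed of the coupling is at most a constant times the rate at which the cost decreases. It follows that the decrease of the cost over one prediction horizon controls the distance from the agents to their current targets. Since the cost is bounded below, that distance tends to zero.

*Organization:* Section II recalls the controller and the theorem of [3]. Section III states the estimate that implies it and relates the argument to earlier work. Section IV gives an example, and Section V concludes. The Appendix contains the whole proof.

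*Notation:* We write $[\![N]\!]:=\{1,\dots,N\}$, and $[x_1;\cdots;x_N]$ for stacked column vectors. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|x\|_G^2:=x^\top Gx$. All entries of $\mathbf 1_N\in\mathbb R^N$ equal one, and $0\log0:=0$. A trajectory converges to a set if its distance from that set tends to zero.

## II. Brief Review of Entropic Model Predictive OT

Consider $N$ agents
$$\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m,\tag{1}$$
and desired states $x_1^{\mathsf d},\dots,x_N^{\mathsf d}\in\mathbb R^n$. Fix any prediction horizon $T>0$ and any regularization parameter $\varepsilon>0$. The hypothesis of [3] is the following.

**Assumption 1:** Every pair $(A_i,B_i)$ is controllable, and there are vectors $\bar u_{ij}\in\mathbb R^m$ with
$$A_ix_j^{\mathsf d}+B_i\bar u_{ij}=0,\qquad i,j\in[\![N]\!].\tag{2}$$
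$\diamondsuit$

By controllability, the Gramians
$$W_i:=\int_0^T\mathrm e^{-A_is}B_iB_i^\top\mathrm e^{-A_i^\top s}\,\mathrm ds\tag{3}$$
are positive definite. Put $G_i:=W_i^{-1}$ and $x:=[x_1;\cdots;x_N]$. Let $A,B,W,G$ be the block diagonal matrices with blocks $A_i,B_i,W_i,G_i$.

The set of couplings is
$$\mathcal T:=\{P\in\mathbb R_{\ge0}^{N\times N}:P\mathbf 1_N=P^\top\mathbf 1_N=\mathbf 1_N/N\}.$$
On this compact convex set, the objective
$$F(x,P):=\sum_{i,j}P_{ij}\|x_i-x_j^{\mathsf d}\|_{G_i}^2+\varepsilon\sum_{i,j}P_{ij}(\log P_{ij}-1)\tag{4}$$
is continuous and strictly convex in $P$, so it has a unique minimizer $P^*(x)$. We call $V(x):=NF(x,P^*(x))$ the cost. It is bounded below because $s(\log s-1)\ge-1$ for $s\ge0$.

The barycentric targets and the inputs that hold them are
$$y_i(P):=N\sum_jP_{ij}x_j^{\mathsf d},\qquad \bar u_i(P):=N\sum_jP_{ij}\bar u_{ij}.\tag{5}$$
Stack these into $y(P)$ and $\bar u(P)$, regarded as linear maps on all of $\mathbb R^{N\times N}$. Then (2) gives
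$$Ay(Q)+B\bar u(Q)=0\qquad\text{for every }Q\in\mathbb R^{N\times N}.\tag{6}$$

Let $z(x):=x-y(P^*(x))$ be the displacement of the agents from their current targets. The minimum-energy MPC law of [3] is $u=\bar u(P^*(x))-B^\top Gz(x)$. By (6), the closed loop is
$$\dot x=(A-BB^\top G)\,z(x).\tag{7}$$
With $D:=\mathrm e^{-AT}B$, define the following functions of $x$:
$$p:=Gz,\qquad v:=B^\top p,\qquad w:=D^\top p.\tag{8}$$
In this notation, the main result of [3] reads as follows.

**Theorem 1 ([3, Theorem 1]):** Let $\mathcal M':=\{x\in\mathbb R^{nN}:v(x)=0,\ w(x)=0\}$. Under Assumption 1, every solution of (7) converges to the largest subset of $\mathcal M'$ that is invariant for
$$\dot x=Az(x).\tag{9}$$
$\diamondsuit$

## III. Global Convergence to the Set of Equilibria

Let $\mathcal R:=\{x\in\mathbb R^{nN}:z(x)=0\}$. Each point of $\mathcal R$ lies in $\mathcal M'$ and is an equilibrium of (9), so $\mathcal R$ is contained in the invariant set of Theorem 1. Theorem 1 is therefore a consequence of part (ii) of the next result, which we prove in the Appendix.

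**Theorem 2:** Under Assumption 1, and for any $T,\varepsilon>0$, system (7) has a unique global solution from each initial state. Moreover:

(i) There is a constant $c$, independent of the solution, such that for all $t\ge0$,
$$\|z(x(t))\|_G^2\le c\,\bigl[V(x(t))-V(x(t+T))\bigr].\tag{10}$$

(ii) Every solution converges to $\mathcal R$.

(iii) The invariant set of Theorem 1 equals $\mathcal R$. $\diamondsuit$

Applying (10) to constant solutions shows that $\mathcal R$ is exactly the set of equilibria of (7). Part (ii) asserts convergence to this set, and we make no claim of convergence to a single point.

The proof has three steps. Write $\rho^2:=\|v\|^2+\|w\|^2$.

1. The cost decreases at rate $\rho^2$.
2. The coupling moves at speed $O(\rho)$. The reason is (6): the velocity of a target is itself a state that a constant input can hold.
3. Hence $\dot p=-A^\top p+O(\rho)$, and the output $B^\top p=v$ is also $O(\rho)$. The observability Gramian of this linear system is $W$ itself, which gives (10).

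Step 1 is the dissipation identity of [3], and the matrix identity behind it is Kleinman's [5]. Both are rederived below. Steps 2 and 3 replace the sublevel-set argument and the invariance principle, together with the theory of limit sets on which that principle rests. The complete proof is comparable in length to the proof in [3] without its four imported results.

Several of the techniques are borrowed. Comparing the minimizers at two parameter values is the classical route to envelope formulas [7] and to Lipschitz continuity under strongly convex regularization [8]. Lee and Singh [9] also compare old and new couplings to obtain a descent inequality for barycentric control. Their controller is discrete-time and unregularized, and it holds the coupling fixed during each control cycle, so Step 2 does not arise there. Step 3 is a standard perturbation argument for observability Gramians [10, Section 4.8]. The general link between observability and invariance arguments is developed in [11], [12].

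## IV. Illustrative Example

The following example shows that $\mathcal M'$ can be larger than $\mathcal R$ and that the regularization matters in Theorem 2. Take $N=2$, $T=2\pi$, and $x_1^{\mathsf d}=-x_2^{\mathsf d}=a$, where
$$A_i=\begin{bmatrix}0&1&0&0\\-1&0&0&0\\0&0&0&1\\0&0&-4&0\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\1\\0\\1\end{bmatrix},\qquad a=\begin{bmatrix}1\\0\\1/4\\0\end{bmatrix}.$$
Here $\mathrm e^{-A_is}B_i=[-\sin s;\ \cos s;\ -\tfrac12\sin2s;\ \cos2s]$. Thus $W_i=\pi\,\mathrm{diag}(1,1,\tfrac14,1)$ and $D=B$, so $w=v$. Since $W_i$ is invertible and $A_ia+B_i=0$, Assumption 1 is satisfied.

Put $\theta(t):=\cos(\sqrt{5/2}\,t)$ and $\xi:=\tfrac23[-\theta;\,-\dot\theta;\,\theta;\,\dot\theta]$, which never vanishes. Substitution gives
$$\dot\xi=A_i(\xi-\theta a),\qquad B_i^\top G_i\xi=B_i^\top G_ia=a^\top G_i\xi=0.\tag{11}$$
At $x=[\xi;-\xi]$, the four costs $\|x_i-x_j^{\mathsf d}\|_{G_i}^2$ therefore coincide.

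For $\varepsilon>0$, the optimal coupling at these points is uniform. Hence $z=x\ne0$ while $v=w=0$, and the points lie in $\mathcal M'\setminus\mathcal R$. In particular, the instantaneous rate $\rho^2$ cannot replace the decrease over a horizon in (10).

For $\varepsilon=0$, every coupling is optimal at these points. The choice
$$P(t)=\frac14\begin{bmatrix}1+\theta(t)&1-\theta(t)\\1-\theta(t)&1+\theta(t)\end{bmatrix}$$
gives $y(P(t))=[\theta a;-\theta a]$. By (11), $[\xi;-\xi]$ is then a periodic solution of (7) with $v=w=0$. It stays at a positive distance from all barycentric targets, because $\xi$ is nonzero and $G_i$-orthogonal to $a$. Thus convergence to equilibria can fail for $\varepsilon=0$ if ties are broken arbitrarily.

## V. Conclusions

We gave an elementary proof of the global convergence theorem of [3] under its original assumptions. The proof bounds the squared distance to the current targets by the decrease of the cost over one horizon, and it identifies the limiting invariant set as the set of equilibria. Like the original theorem, it concerns continuous time and an exactly computed coupling. The discrete-time scheme with finitely many Sinkhorn iterations is not treated here.

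## Appendix: Proof of Theorem 2

*The identity.* Integrating the derivative of the integrand in (3) over $[0,T]$ gives $AW+WA^\top=BB^\top-DD^\top$. Since $z=Wp$, system (7) can be written in two ways:
$$\dot x=Az-Bv=-WA^\top p-Dw.\tag{12}$$

*The comparison.* Take states $x$ and $x'=x+d$, with optimal couplings $P,P'$ and corresponding vectors $p,p'$. Because $(s\log s)''\ge1$ on $(0,1]$, the function $F(x',\cdot)$ is $\varepsilon$-strongly convex on $\mathcal T$. Its value at $P$ thus exceeds its minimum by at least $\frac\varepsilon2\|P'-P\|^2$. Expanding the squares in (4) and using $P\mathbf 1_N=\mathbf 1_N/N$, we get
$$V(x')+\tfrac{N\varepsilon}2\|P'-P\|^2\le NF(x',P)=V(x)+2p^\top d+\|d\|_G^2.\tag{13}$$
Add to this the same inequality with $x$ and $x'$ exchanged. Since $p'-p=G(d-y(P'-P))$, the result is
$$\tfrac{N\varepsilon}2\|P'-P\|^2\le y(P'-P)^\top Gd.\tag{14}$$
As $y$ is linear, (14) shows that $P^*$ is globally Lipschitz. So are $z$ and $p$, and (7) has unique global solutions.

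Fix a solution, and put $P(t):=P^*(x(t))$ and $\rho:=(\|v\|^2+\|w\|^2)^{1/2}$. The constants below do not depend on the solution.

*Step 1: The cost.* Inequality (13) and its exchanged version, with $p'-p=O(\|d\|)$, give $V(x')-V(x)=2p^\top d+O(\|d\|^2)$. Multiplying the two expressions in (12) by $p^\top$ and adding them, we obtain
$$\dot V=2p^\top\dot x=-\rho^2.\tag{15}$$

*Step 2: The coupling.* The functions $P(t)$ and $p(t)$ are locally Lipschitz, hence absolutely continuous on bounded intervals. Apply (14) to $x(t)$ and $x(t+h)$, divide by $h^2$, and let $h\to0$. Using the second expression in (12), and then (6) with $Q=\dot P$, we find for almost every $t$
$$\begin{aligned}\tfrac{N\varepsilon}2\|\dot P\|^2\le y(\dot P)^\top G\dot x&=-(Ay(\dot P))^\top p-y(\dot P)^\top GDw\\&=\bar u(\dot P)^\top v-y(\dot P)^\top GDw.\end{aligned}\tag{16}$$
The last expression is at most a constant times $\|\dot P\|\rho$. Hence $\|\dot P\|\le c_1\rho$.

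*Step 3: One horizon.* By (12), $p=G(x-y(P))$ satisfies
$$\dot p=-A^\top p-r,\qquad r:=G\bigl(Dw+y(\dot P)\bigr)$$
almost everywhere, and Step 2 gives $\|r\|\le c_2\rho$. Variation of constants yields
$$B^\top\mathrm e^{-A^\top s}p(t)=v(t+s)+\int_0^sB^\top\mathrm e^{-A^\top(s-\tau)}r(t+\tau)\,\mathrm d\tau.\tag{17}$$
Take $L^2$ norms over $s\in[0,T]$. By (3), the squared norm of the left side is $p(t)^\top Wp(t)=\|z(x(t))\|_G^2$. With $b:=\max_{0\le s\le T}\|B^\top\mathrm e^{-A^\top s}\|$, the triangle and Cauchy–Schwarz inequalities applied to the right side give
$$\|z(x(t))\|_G\le(1+bc_2T)\Bigl(\int_t^{t+T}\rho(\tau)^2\,\mathrm d\tau\Bigr)^{1/2}.$$
Together with (15), this proves (i).

*Conclusion.* The function $V(x(t))$ is nonincreasing and bounded below, so (10) forces $z(x(t))\to0$. Then $x(t)=y(P(t))+z(x(t))$ is bounded for $t\ge0$, and by continuity of $z$ all its accumulation points lie in $\mathcal R$. This proves (ii), and with it Theorem 1.

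For (iii), a solution of (9) that remains in $\mathcal M'$ has $v=w=0$. It therefore solves (7), and $V$ is constant along it by (15). By (10), it starts in $\mathcal R$. The reverse inclusion was noted in Section III. $\blacksquare$
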